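\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Critical Capacity for Identification with Threshold Sensors\\ under Differential Privacy and Data Tampering Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much excitation is needed to identify a noise-free linear system when a memoryless threshold sensor sends one differentially private bit per step and an attacker flips the bits independently with known probabilities. The regressors form an arbitrary bounded deterministic sequence of nonzero vectors, and the thresholds and the privacy noise may be adapted to the received bits. Privacy and tampering are summarized by a channel capacity $C$, and the regressors by a Riccati sequence $P_k(c)$ with a rate parameter $c$. For every $c>C$, the mean-square error matrix of any algorithm, averaged over a small ball of parameters, is shown to dominate $P_k(c)$ up to a constant independent of time and of the regressors. For every $c<C$, a posterior quantile algorithm almost surely keeps its error within a bounded multiple of the ellipsoid defined by $P_k(c)$. Hence, each regressor sequence has a critical capacity $c^*$: consistent identification is possible if $C>c^*$ and impossible if $C<c^*$. Further, $c^*$ and the best almost sure rate are computed for regressors generated by an invertible linear recursion. An example shows that privacy protection can make an identifiable system unidentifiable.
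\end{abstract}

\section{Introduction}

Identification with binary-valued observations asks for the parameters of a system whose output is only compared with a threshold. Recursive algorithms are available for both fixed and adaptive thresholds \cite{Wang2003,Guo2013,You2015}. A basic question in this area is how rich the input has to be. Early results assume periodic, independent or persistently exciting inputs. Zhang et al.\ \cite{Zhang2022} proved strong consistency under the much weaker condition of Lai and Wei \cite{Lai1982}, and Guo and Zhang \cite{GuoZhang2026} obtained a result of the same type for networks with tampered bits. These works treat noises with a density, and need the smallest eigenvalue of $S_k=\sum_{j<k}\varphi_j\varphi_j^T$ to diverge, where $\varphi_j$ are the regressors.

Privacy and security place further limits on what a bit can carry. Wang et al.\ \cite{Source} recently combined one-bit communication, differential privacy and data tampering for a noise-free system with adaptive thresholds. Under persistent excitation, they obtained consistency whenever the two flipping probabilities satisfy $p+q\neq1$. They gave the mean-square rate $O(1/k)$ both with and without Gaussian privacy noise, and inferred that privacy costs almost nothing. However, in this model the only noise before the comparator is chosen by the designer. The limits of the model may therefore be quite different from those of the Gaussian sensor, and they can only be found from a lower bound that covers all thresholds and all privacy noises.

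Several related problems have been studied. For a scalar parameter, querying posterior quantiles gives exponential convergence at a rate set by the channel capacity \cite{Horstein1963,BZ1974,Shayevitz2011}. Baraniuk et al.\ \cite{Baraniuk2017} obtained exponential decay for vectors with Gaussian regressors. Contextual search \cite{Liu2021,Cosson2026} allows arbitrary regressors, and Liu et al.\ \cite{Liu2021} also allow flipped bits, but the goal there is a small cumulative prediction error, which can be achieved while the parameter remains unknown. Data-rate theorems \cite{Nair2004,Matveev2007} give the capacity needed to track or stabilize an unstable state, and \cite{Pedram2020} bounds the speed of closed-loop identification by a capacity. To our knowledge, none of these results tells for which regressor sequences a constant parameter can be identified from noisy comparisons.

Motivated by this question, we consider the model of \cite{Source} with bounded deterministic regressors and no excitation assumption. The sensor is memoryless and compares its output with a threshold, the flipping probabilities are known, and privacy is required of each transmitted bit. Our contributions are the following.
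\begin{itemize}
\item We prove a matrix lower bound for all such sensors and all estimators (Theorem~\ref{th:lower}). It is given by a Riccati recursion run at any rate above the capacity $C$ of the private and tampered link. The same recursion, run at any rate below $C$, bounds the error of an explicit algorithm almost surely (Theorem~\ref{th:upper}). Compared with \cite{Source,Baraniuk2017,Shayevitz2011}, both bounds hold for each individual regressor sequence, in every direction, and uniformly in time.
\item We show that each regressor sequence has a critical capacity $c^*$ which decides identifiability, apart from the boundary case $C=c^*$ (Theorem~\ref{th:critical}). Compared with the conditions in \cite{Source,Zhang2022,GuoZhang2026}, this one has a converse, and it can hold with $\lmin(S_k)$ bounded. For transient inputs, $c^*$ has a closed form (Theorem~\ref{th:modal}), and it yields an explicit privacy level at which identifiability is lost.
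\item We show that this obstruction comes from the threshold structure. If non-monotone sensors are allowed and the regressors are known in advance, identification is possible exactly when every tail of the regressor sequence spans the space, however small $C>0$ is (Theorem~\ref{th:general}).
\end{itemize}

Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} contains the algorithm, the lower bound and their consequences. Section~\ref{sec:4} works out an example, and Section~\ref{sec:5} concludes.

\section{Problem Formulation}\label{sec:2}

Information is measured in nats. We write $I(\cdot\,;\cdot)$, $H$, $h$ and $H_2$ for mutual information, entropy, differential entropy and the binary entropy function, and use their standard properties \cite{Cover2006}. Symmetric matrices are ordered by $\preceq$.

\subsection{System model}
The system is
\begin{align}
y_k=\varphi_k^T\theta,\qquad k\ge1,
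\end{align}
where $\theta\in\Omega\subset\R^d$ is unknown and $\varphi_k\in\R^d$ is available to the estimation center at time $k$.

\subsubsection{Differential privacy}
A one-bit mechanism is described by its response function $g:\R\to[0,1]$, the probability of sending $1$ when the output is $y$.

\begin{definition}[Differential privacy]\label{def:dp}
Fix $\Delta>0$, $\epsilon>0$ and $\delta\in[0,1]$. The function $g$ is \emph{private} if, whenever $|y-y'|\le\Delta$,
\begin{align}\label{dp}
g(y)\le e^\epsilon g(y')+\delta,\qquad 1-g(y)\le e^\epsilon(1-g(y'))+\delta .
\end{align}
\end{definition}

\begin{remark}
This is the per-iteration $(\epsilon,\delta)$-differential privacy of \cite{Source}, imposed on the bit that leaves the sensor. The value $\delta=1$ means that there is no privacy constraint. Our results also hold for time-varying adjacency radii $\Delta_k\ge\Delta$, since the lower bound uses only $\Delta$ and our mechanisms satisfy \eqref{dp} for all $y,y'$.
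\end{remark}

\subsubsection{Binary-valued observation}
The sensor sends $s_k^0$ and the center receives $s_k$. Let $U$ be a public random seed independent of $\theta$, and put $\F_k=\sigma(U,s_1,\dots,s_{k-1})$.

\begin{definition}[Scheme]
A \emph{private scheme} selects at each time $k$ a private, $\F_k$-measurable response function $g_k$, and the sensor sends $s_k^0=1$ with probability $g_k(y_k)$, using fresh randomness. It is a \emph{private threshold scheme} if every $g_k$ is nonincreasing. An \emph{estimator} is a sequence of $\F_k$-measurable vectors $\hat\theta_k$, and its error is $\tilde\theta_k=\hat\theta_k-\theta$.
\end{definition}

\begin{remark}
Every sensor $s_k^0=I_{\{y_k+\omega_k\le\tau_k\}}$ has a nonincreasing response function, whatever the threshold $\tau_k$ and the law of the fresh noise $\omega_k$. The sensor of \cite{Source} has Gaussian $\omega_k$ and $\tau_k=\varphi_k^T\hat\theta_k$. As there, the sensor does not store past outputs.
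\end{remark}

\subsubsection{Data tampering attacks}
Independently at each step, the attacker turns a $1$ into $0$ with probability $p$, and a $0$ into $1$ with probability $q$. With $\nu=1-p-q$, the received bit is therefore $1$ with probability $q+\nu g_k(y_k)$.

Let
\[
\mathcal R=\{(a,b):\ 0\le a\le b\le1,\ \ b\le e^\epsilon a+\delta,\ \ 1-a\le e^\epsilon(1-b)+\delta\}.
\]
For $(a,b)\in\mathcal R$, let $W_{a,b}$ be the binary channel with $W_{a,b}(1|0)=q+\nu a$ and $W_{a,b}(1|1)=q+\nu b$. The capacity of the private and tampered link is
\begin{align}\label{cap}
C=\max_{(a,b)\in\mathcal R,\ \alpha\in[0,1]}\Big\{H_2\big(q+\nu((1-\alpha)a+\alpha b)\big)-(1-\alpha)H_2(q+\nu a)-\alpha H_2(q+\nu b)\Big\}.
\end{align}
The expression in braces is the mutual information across $W_{a,b}$ when the input is $1$ with probability $\alpha$.

\subsection{Problem of interest}
We address three questions for a given regressor sequence.
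\begin{itemize}
\item How small can the estimation error be, over all private threshold schemes and estimators?
\item For which $(\epsilon,\delta,p,q)$ does a consistent estimator exist?
\item Which of these limits are due to the use of thresholds?
\end{itemize}

\section{Main Results}\label{sec:3}

\subsection{Algorithm}
The following assumptions are in force throughout.

\begin{assumption}\label{A1}
$\Omega$ is convex and compact, with nonempty interior.
\end{assumption}
\begin{assumption}\label{A2}
The sequence $\{\varphi_k\}$ is deterministic, and $0<\|\varphi_k\|\le M$ for all $k$.
\end{assumption}
\begin{assumption}\label{A3}
The probabilities $p,q$ are known, and $p+q\ne1$.
\end{assumption}

\begin{remark}
Steps with $\varphi_k=0$ carry no information and can be deleted. Random regressors that are independent of all other randomness are covered by conditioning on them. Regressors generated by feedback are not covered. Assumption~\ref{A3} gives $0<C\le\ln2$.
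\end{remark}

\begin{definition}[Critical capacity]
For $c>0$, let $\Lambda_1(c)=I$ and
\begin{align}\label{ric}
\Lambda_{k+1}(c)=\Lambda_k(c)+(e^{2c}-1)\frac{\varphi_k\varphi_k^T}{\sigma_k^2(c)},\qquad
P_k(c)=\Lambda_k(c)^{-1},\qquad \sigma_k^2(c)=\varphi_k^TP_k(c)\varphi_k .
\end{align}
The \emph{critical capacity} of $\{\varphi_k\}$ is
\[
c^*=\inf\{c>0:\ \lmin(\Lambda_k(c))\to\infty\}\in[0,\infty].
\]
\end{definition}

Fix a maximizer $(a,b,\alpha)$ in \eqref{cap}. Since $C>0$, we have $a<b$ and $0<\alpha<1$. Algorithm~\ref{alg} places each threshold at a posterior quantile, and then treats the thresholds as measurements in a weighted least-squares recursion.

\begin{algorithm}[ht]
\caption{A private posterior quantile algorithm}\label{alg}
\begin{algorithmic}
\STATE Choose $c\in(0,C)$ and $\hat\theta_1\in\Omega$. Draw the seed $U\sim N(0,I)$, and set $\pi_1=N(U,I)$.
\FOR{$k=1,2,\dots$}
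\STATE The center takes the smallest $\tau_k$ with $\pi_k\{x:\varphi_k^Tx\le\tau_k\}=\alpha$.
\STATE The sensor sends $1$ with probability $b$ if $y_k\le\tau_k$, and with probability $a$ otherwise.
\STATE On receiving $s_k$, the center updates \eqref{ric} and
\begin{align}
\pi_{k+1}(dx)&\propto W_{a,b}\big(s_k\,|\,I_{\{\varphi_k^Tx\le\tau_k\}}\big)\,\pi_k(dx),\\
\hat\theta_{k+1}&=\hat\theta_k+(1-e^{-2c})\frac{P_k(c)\varphi_k}{\sigma_k^2(c)}\,(\tau_k-\varphi_k^T\hat\theta_k).\label{rls}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each $\pi_k$ has a density, so $\tau_k$ exists. The quantile rule is Horstein's \cite{Horstein1963}, and the sensor applies randomized response \cite{Warner1965} to the comparison. Recursion \eqref{ric} is the Kalman recursion with a fixed signal-to-noise ratio. Recursions of this form appear in \cite{Sinopoli2004} and, as an approximation for sign observations, in \cite{Ribeiro2006}. What is new is that \eqref{ric} governs the best possible error. The algorithm needs no future regressors, but storing $\pi_k$ takes memory that grows with $k$.
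\end{remark}

\subsection{Convergence analysis}
The first lemma shows that, for any regressors, $\sigma_k(c)$ becomes more and more sensitive to $c$. It takes the place of an excitation condition in the proofs. Let $D_k(c)=-\frac{d}{dc}\ln\sigma_k(c)$.

\begin{lemma}\label{lem:ric}
The matrix $\Lambda_k(c)$ is nondecreasing in $k$ and in $c$, and $\det\Lambda_k(c)=e^{2c(k-1)}$. Moreover, $D_k(c)\ge0$ and
\begin{align}\label{sens}
\sum_{k=1}^\infty\frac1{(1+D_k(c))^2}\le 2d\qquad\text{for every }c>0 .
\end{align}
\end{lemma}

\begin{proof}
Monotonicity in $k$ is clear. Each $\Lambda_k$ is smooth in $c$, and we denote its derivative by $\dot\Lambda_k$. Fix $c$, and define
\[
Q_1=I,\qquad z_k=Q_k^{-1}\varphi_k/\sigma_k,\qquad T_k=I+(e^c-1)z_kz_k^T,\qquad Q_{k+1}=Q_kT_k .
\]
By induction, $\Lambda_k=Q_kQ_k^T$, $\|z_k\|=1$ and $T_k^2=I+(e^{2c}-1)z_kz_k^T$. Since $\det T_k=e^c$, the determinant formula follows.

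Put $X_k=\frac12Q_k^{-1}\dot\Lambda_kQ_k^{-T}$, so that $X_1=0$. Differentiating $\sigma_k^2=\varphi_k^T\Lambda_k^{-1}\varphi_k$ gives $D_k=z_k^TX_kz_k$. Differentiating \eqref{ric} gives
\[
X_{k+1}=T_k^{-1}\Big[X_k+\big(e^{2c}+(e^{2c}-1)D_k\big)z_kz_k^T\Big]T_k^{-1}.
\]
In an orthonormal basis whose first vector is $z_k$, this reads
\[
X_k=\begin{pmatrix}D_k&f^T\\ f&X'\end{pmatrix},\qquad
X_{k+1}=\begin{pmatrix}D_k+1&e^{-c}f^T\\ e^{-c}f&X'\end{pmatrix}.
\]
Thus, with the reflection $O_k=I-2z_kz_k^T$,
\[
X_{k+1}=\bar X_k+z_kz_k^T,\qquad \bar X_k=\frac{1+e^{-c}}2X_k+\frac{1-e^{-c}}2O_kX_kO_k .
\]
It follows that $X_k\succeq0$ for all $k$. This proves monotonicity in $c$ and $D_k\ge0$.

The function $X\mapsto\tr(I+X)^{-1}$ is convex on positive semidefinite matrices and orthogonally invariant. Hence $\tr(I+\bar X_k)^{-1}\le\tr(I+X_k)^{-1}$. By the Sherman--Morrison formula,
\[
\tr(I+\bar X_k)^{-1}-\tr(I+X_{k+1})^{-1}
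=\frac{z_k^T(I+\bar X_k)^{-2}z_k}{1+z_k^T(I+\bar X_k)^{-1}z_k}\ge\frac1{2(1+D_k)^2},
\]
where we used Jensen's inequality and $z_k^T\bar X_kz_k=D_k$. Summing over $k$ and using $\tr(I+X_1)^{-1}=d$ gives \eqref{sens}.
\end{proof}

Call a scheme \emph{elementary} if there are $\F_k$-measurable $\tau_k\in\R$ and $(a_k,b_k)\in\mathcal R$ such that $g_k(y)=b_k$ for $y\le\tau_k$ and $g_k(y)=a_k$ for $y>\tau_k$. Algorithm~\ref{alg} is of this kind. In the next two lemmas the scheme is elementary, and $\theta$ is random, with a density on $\R^d$ and a finite second moment.

We compare the bits with auxiliary Gaussian observations, which the scheme never sees. Let $G_0\sim N(0,I)$ and $G_1,G_2,\ldots\sim N(0,1)$ be independent of each other and of $(\theta,U,s_1,s_2,\dots)$. For a given $c>0$, put
\[
\rho_k^2=\frac{\sigma_k^2(c)}{e^{2c}-1},\qquad Y_0=\theta+G_0,\qquad Y_k=y_k+\rho_kG_k,\qquad
\G_k=\F_k\vee\sigma(Y_0,\dots,Y_{k-1}).
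\]
Since $\Lambda_k=I+\sum_{j<k}\varphi_j\varphi_j^T/\rho_j^2$, the $\G_k$-measurable vector $\bar\theta_k=P_k(Y_0+\sum_{j<k}\varphi_jY_j/\rho_j^2)$ satisfies
\begin{align}\label{aux}
\bar\theta_k-\theta=P_k\Big(G_0+\sum_{j<k}\varphi_jG_j/\rho_j\Big)\sim N(0,P_k(c)),
\quad\text{independently of }(\theta,U,s_1,s_2,\dots).
\end{align}

Let $\ell_k(c)=\ln\big(|y_k-\tau_k|/\sigma_k(c)\big)$. Given $L\ge1$, define the near, middle and far events
\[
\mathsf N_k(c)=\{\ell_k(c)<-L\},\qquad \mathsf M_k(c)=\{|\ell_k(c)|\le L\},\qquad \mathsf F_k(c)=\{\ell_k(c)>L\}.
\]
When the threshold is near $y_k$, it predicts the new Gaussian observation. When it is far, the old Gaussian observations predict the result of the comparison. So, outside the middle event, only one of the two new observations is informative.

\begin{lemma}\label{lem:step}
For all $c>0$, $L\ge1$ and $k\ge1$,
\[
I(\theta;Y_k,s_k\,|\,\G_k)\le c\,\PP(\mathsf F_k)+C\,\PP(\mathsf N_k)+(e^{2c}+14)\big(L\,\PP(\mathsf M_k)+e^{-L}\big).
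\]
\end{lemma}

\begin{proof}
Let the label $E$ equal $\mathsf n$ on $\mathsf N_k$, $\mathsf m$ on $\mathsf M_k$, and the sign of $y_k-\tau_k$ on $\mathsf F_k$. It is a function of $\theta$ and $\F_k$. Since $Y_k$ and $s_k$ are independent given $(\theta,\G_k)$,
\begin{align}\label{split}
I(\theta;Y_k,s_k|\G_k)\le I(\theta;s_k|\G_k,E)+I(\theta;Y_k|\G_k,E)+H(E|\G_k).
\end{align}
We bound the three terms in turn.

Given $\G_k$, the bit $s_k$ is the output of $W_{a_k,b_k}$ with input $I_{\{y_k\le\tau_k\}}$. This input is known when $E$ is a sign. Hence the first term is at most $C(\PP(\mathsf N_k)+\PP(\mathsf M_k))$.

For each value $j$ of $E$ with positive probability,
\[
I(\theta;Y_k|\G_k,E=j)=h(Y_k|\G_k,E=j)-\tfrac12\ln(2\pi e\rho_k^2).
\]
Put $e_k=\varphi_k^T(\bar\theta_k-\theta)$. By \eqref{aux}, $Y_k-\varphi_k^T\bar\theta_k=\rho_kG_k-e_k$ has law $N(0,\rho_k^2+\sigma_k^2)$ and is independent of $E$. So the last display is at most $\frac12\ln(1+\sigma_k^2/\rho_k^2)=c$. For $j=\mathsf n$, we use instead that $Y_k-\tau_k$ has conditional second moment at most $\rho_k^2+e^{-2L}\sigma_k^2$, which gives the bound $\frac12e^{2c-2L}$. Hence the second term is at most $c(\PP(\mathsf F_k)+\PP(\mathsf M_k))+\frac12e^{2c-2L}$.

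For the third term, we guess $E$ from the $\G_k$-measurable number $\varphi_k^T\bar\theta_k-\tau_k=y_k-\tau_k+e_k$. The guess is $\mathsf n$ if its absolute value is at most $e^L\sigma_k/2$, and is its sign otherwise. Since $e^{-L}\le e^L/4$, the guess is correct whenever $E\ne\mathsf m$ and $|e_k|\le e^L\sigma_k/4$. By Chebyshev's inequality, its error probability is at most $\PP(\mathsf M_k)+16e^{-2L}$. Fano's inequality and $H_2(x)\le Lx+\ln(1+e^{-L})$ yield
\[
H(E|\G_k)\le(L+\ln3)\big(\PP(\mathsf M_k)+16e^{-2L}\big)+e^{-L}.
\]
Substitute the three bounds into \eqref{split}. The lemma follows from $c+C+L+\ln3\le(c+3)L$ and $16(L+\ln3)e^{-L}\le13$.
\end{proof}

To obtain bounds that are uniform in time, the remainder in Lemma~\ref{lem:step} must be controlled over all $k$. We do this by averaging over $c$. Let $J\subset(0,\infty)\setminus\{C\}$ be a compact interval with $0<|J|\le1/e$, and let $c_0$ be its endpoint nearest to $C$. Put
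\[
\gamma=|c_0-C|,\qquad w(c)=|c-c_0|^3,\qquad \mu_k=\int_J\frac{dc}{(1+D_k(c))^2},\qquad L_k=\ln\frac1{\mu_k}\ge1 .
\]
By Lemma~\ref{lem:ric}, $\sum_k\mu_k\le d$. From now on we take $L=L_k$ at step $k$. Let $\mathsf A_k(c)=\mathsf F_k(c)$ if $J$ lies below $C$, and $\mathsf A_k(c)=\mathsf N_k(c)$ if $J$ lies above $C$. Let $\xi_k$ and $m_k$ be the lengths of the random sets of $c\in J$ for which $\mathsf A_k(c)$ and $\mathsf M_k(c)$ occur, respectively. Finally, let $I_0=\frac12\E\|\theta-\E\theta\|^2$.

\begin{lemma}\label{lem:avg}
We have $m_k\to0$. Moreover, there are bounded measurable functions $r_k$ on $J$, and a constant $K_1$ depending only on $J$, $C$ and $d$, such that for all $n\ge0$,
\begin{align}
I(\theta;\G_{n+1})&\le I_0+n\max\{c,C\}+\sum_{k=1}^nr_k(c),\qquad c\in J,\label{total}\\
\int_Jw(c)\sum_{k=1}^nr_k(c)\,dc&\le K_1-\frac\gamma8\sum_{k=1}^n\E\xi_k^4 .\label{avg}
\end{align}
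\end{lemma}

\begin{proof}
Let $K_0=\max_{c\in J}e^{2c}+14$ and
\[
r_k(c)=-\gamma\,\PP(\mathsf A_k(c))+K_0\big(L_k\PP(\mathsf M_k(c))+\mu_k\big).
\]
Since $\PP(\mathsf F_k)+\PP(\mathsf N_k)\le1$, Lemma~\ref{lem:step} gives $I(\theta;Y_k,s_k|\G_k)\le\max\{c,C\}+r_k(c)$. Also $I(\theta;\G_1)=I(\theta;Y_0)\le I_0$. The chain rule gives \eqref{total}.

Fix an outcome with $y_k\ne\tau_k$. Then $\ell_k(c)$ has derivative $D_k(c)\ge0$. Thus the near, middle and far values of $c$ form three consecutive, possibly empty, subintervals of $J$, in this order. (If $y_k=\tau_k$, every value is near and what follows is still valid.) The subinterval of $\mathsf A_k$ is adjacent to $c_0$, and the middle subinterval $J_k$ comes next. Therefore
\begin{align}\label{ints}
\int_Jw\,I_{\mathsf A_k}\,dc=\frac{\xi_k^4}4,\qquad \int_Jw\,I_{\mathsf M_k}\,dc\le m_k(\xi_k+m_k)^3 .
\end{align}
On $J_k$ the function $\ell_k$ increases by at most $2L_k$, so $\int_{J_k}(1+D_k)\,dc\le3L_k$. By H\"older's inequality,
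\begin{align}\label{mk}
m_k^3\le\Big(\int_{J_k}(1+D_k)\,dc\Big)^2\int_{J_k}\frac{dc}{(1+D_k)^2}\le9L_k^2\mu_k .
\end{align}
As $\mu_k=e^{-L_k}\to0$, this proves $m_k\to0$. It also gives
\[
(L_km_k)^4\le9^{4/3}L_k^{20/3}e^{-L_k/3}\mu_k\le K'\mu_k
\]
with an absolute constant $K'$. By $L_k\ge1$ and Young's inequality,
\[
K_0L_km_k(\xi_k+m_k)^3\le4K_0\big(L_km_k\xi_k^3+(L_km_k)^4\big)\le\frac\gamma8\xi_k^4+K''(L_km_k)^4,
\]
where $K''$ depends only on $K_0$ and $\gamma$. Together with \eqref{ints}, Fubini's theorem and $\int_Jw\le1$, this yields
\[
\int_Jw\,r_k\,dc\le-\frac\gamma8\E\xi_k^4+(K'K''+K_0)\mu_k .
\]
Summing over $k$ proves \eqref{avg}.
\end{proof}

We can now bound the error of Algorithm~\ref{alg}.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{A1}--\ref{A3}, let Algorithm~\ref{alg} be run with $c\in(0,C)$. Then, for every $\theta\in\Omega$,
\begin{align}\label{upper}
\sum_{k=1}^\infty\frac{(y_k-\tau_k)^2}{\sigma_k^2(c)}<\infty
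\qquad\text{and}\qquad
\sup_{k\ge1}\ \tilde\theta_k^T\Lambda_k(c)\tilde\theta_k<\infty,\qquad\text{a.s.}
\end{align}
\end{theorem}

\begin{proof}
First fix the seed at $U=0$ and let $\theta\sim N(0,I)$. Then $\pi_k$ is the law of $\theta$ given $\F_k$, and $\PP(y_k\le\tau_k|\F_k)=\alpha$. Hence $I(\theta;s_k|\F_k)=C$, and $I(\theta;\G_{n+1})\ge I(\theta;\F_{n+1})=nC$.

Apply Lemma~\ref{lem:avg} to an interval $J\subset(0,C)$ with left endpoint $c$. By \eqref{total}, $\sum_{k\le n}r_k\ge-I_0$ on $J$. By \eqref{avg}, $\sum_k\E\xi_k^4\le8(K_1+I_0)/\gamma$, so $\xi_k\to0$ almost surely. Thus, almost surely, $\xi_k+m_k<|J|$ for all large $k$. For such $k$ the near subinterval is nonempty, so it contains the left endpoint $c$. This means that
\[
|y_k-\tau_k|<\mu_k\sigma_k(c)\qquad\text{for all large }k,\quad\text{a.s.}
\]
Since $\sum_k\mu_k<\infty$, the series in \eqref{upper} converges. By Fubini's theorem, when $U=0$ it converges almost surely for each $\theta$ outside a Lebesgue null set $\Theta_0$.

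Now fix any $\theta$. Given $U$, the differences $y_k-\tau_k$ have the same joint law as in the run with seed $0$ and parameter $\theta-U$, because the quantile rule commutes with translations. Almost surely $\theta-U\notin\Theta_0$. This proves the first assertion.

Recursion \eqref{rls} is recursive least squares for
\[
V_k(x)=\|x-\hat\theta_1\|^2+\sum_{j<k}\frac{(\tau_j-\varphi_j^Tx)^2}{\rho_j^2}
=V_k(\hat\theta_k)+(x-\hat\theta_k)^T\Lambda_k(c)(x-\hat\theta_k).
\]
Hence $\tilde\theta_k^T\Lambda_k(c)\tilde\theta_k\le V_k(\theta)$, which is bounded by the first assertion.
\end{proof}

\subsection{Privacy analysis and lower bound}

\begin{proposition}\label{prop:dp}
If $(a,b)\in\mathcal R$, every response function with values in $[a,b]$ satisfies \eqref{dp} for all $y,y'$. In particular, Algorithm~\ref{alg} is a private threshold scheme.
\end{proposition}

\begin{proof}
We have $g(y)\le b\le e^\epsilon a+\delta\le e^\epsilon g(y')+\delta$. The second inequality is obtained in the same way from $1-a\le e^\epsilon(1-b)+\delta$.
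\end{proof}

Conversely, on a small set of parameters every private threshold scheme is a mixture of elementary ones. Let $\mathcal B\subset\Omega$ be a closed ball of radius $r$, where $0<r\le\Delta/(2M)$.

\begin{lemma}\label{lem:red}
Let $\theta$ be uniform on $\mathcal B$. For every private threshold scheme, there is an elementary scheme with a larger seed under which $(\theta,U,s_1,s_2,\dots)$ has the same law.
\end{lemma}

\begin{proof}
Add independent uniform variables $\zeta_1,\zeta_2,\dots$ on $(0,1)$ to the seed, and compute $g_k$ from $(U,s_1,\dots,s_{k-1})$ as in the given scheme. The interval $\mathcal Y_k=\{\varphi_k^Tx:x\in\mathcal B\}$ has length at most $\Delta$. Let $b_k$ and $a_k$ be the values of $g_k$ at its left and right ends. Then $(a_k,b_k)\in\mathcal R$ by monotonicity and \eqref{dp}. Put
\[
\tau_k=\sup\{y\in\mathcal Y_k:\ g_k(y)\ge a_k+(b_k-a_k)\zeta_k\}.
\]
Averaged over $\zeta_k$, the elementary response $a_k+(b_k-a_k)I_{\{y\le\tau_k\}}$ equals $g_k(y)$ at each continuity point $y\in\mathcal Y_k$ of $g_k$. There are only countably many other points. The law of $y_k$ given the seed and finitely many bits has a density, so $y_k$ is almost surely a continuity point. The lemma follows by induction on $k$.
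\end{proof}

\begin{theorem}\label{th:lower}
Under Assumptions \ref{A1}--\ref{A3}, let $c>C$. There is a constant $K>0$, depending only on $c$, $C$, $d$ and $r$, such that every private threshold scheme and every estimator have the following properties.
\begin{itemize}
\item[(a)] If $\theta$ is uniform on $\mathcal B$, then for all $k\ge1$, $v\ne0$ and $t\in(0,1)$,
\begin{align}\label{lower}
\PP\Big(|v^T\tilde\theta_k|\le t\sqrt{v^TP_k(c)v}\Big)\le\frac K{\ln(1/t)},
\qquad\text{and hence}\qquad
\E\,\tilde\theta_k\tilde\theta_k^T\succeq\tfrac12e^{-4K}P_k(c).
\end{align}
\item[(b)] For Lebesgue almost every $\theta\in\Omega$, the sequence $\lmin(\Lambda_k(c))\|\tilde\theta_k\|^2$ does not tend to $0$ in probability, and the event that it tends to $0$ has probability zero.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:red}, we may assume that the scheme is elementary. Apply Lemma~\ref{lem:avg} with $n=k-1$ to a fixed interval $J\subset(C,\infty)$ with right endpoint $c$. By \eqref{avg}, some $c'\in J$ satisfies $\sum_{j\le n}r_j(c')\le K_1/\int_Jw$. Form the auxiliary observations with this $c'$. By \eqref{total},
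\begin{align}\label{infobound}
I(\theta;\G_k)\le nc'+\frac{r^2}2+\frac{K_1}{\int_Jw}.
\end{align}

Let $\PP$ be the joint law of $\theta$ and the variables generating $\G_k$. Let $\mathbb Q$ be the law under which these variables have the same marginal, while $\theta$ given $\G_k$ has law $N(\bar\theta_k,P_k(c'))$. By \eqref{aux}, $\E(\theta-\bar\theta_k)^T\Lambda_k(c')(\theta-\bar\theta_k)=d$. Using Lemma~\ref{lem:ric}, the relative entropy is
\begin{align*}
\mathrm{KL}(\PP\|\mathbb Q)&=\tfrac12\ln\det\big(2\pi eP_k(c')\big)-h(\theta|\G_k)\\
&=\tfrac d2\ln(2\pi e)-nc'-\ln\operatorname{vol}(\mathcal B)+I(\theta;\G_k).
\end{align*}
By \eqref{infobound}, this is at most a constant $K_2\ge0$ depending only on $c$, $C$, $d$ and $r$.

Let $\mathsf S$ be the event in \eqref{lower}. Under $\mathbb Q$ and given $\G_k$, the estimate $\hat\theta_k$ is fixed, and $v^T\theta$ is normal with variance $v^TP_k(c')v\ge v^TP_k(c)v$. Hence $\mathbb Q(\mathsf S)\le2t/\sqrt{2\pi}\le t$. The data processing inequality gives
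\[
K_2\ge\PP(\mathsf S)\ln(1/t)-\ln2 .
\]
This is the first bound, with $K=K_2+\ln2$. Taking $t=e^{-2K}$ gives the second.

(b) Let $v$ be a unit eigenvector for the largest eigenvalue of $P_k(c)$. Then \eqref{lower} gives
\[
\PP\big(\lmin(\Lambda_k(c))\|\tilde\theta_k\|^2\le t^2\big)\le K/\ln(1/t)\qquad\text{for all }k.
\]
By Fatou's lemma, $K/\ln(1/t)$ bounds the fraction of $\mathcal B$ on which the sequence tends to $0$ in probability. It also bounds the probability, averaged over $\mathcal B$, that the sequence tends to $0$. Letting $t\to0$ shows that both vanish. Countably many balls $\mathcal B$ cover the interior of $\Omega$, and the boundary of $\Omega$ is a null set.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} gives $\tilde\theta_k\tilde\theta_k^T\preceq\Xi P_k(c)$ for all $k$, with a finite random $\Xi$, when $c<C$. Theorem~\ref{th:lower} gives the reverse inequality in the mean when $c>C$. The recursion \eqref{ric} thus plays the part of the Cram\'er--Rao bound in a model whose likelihood need not even be continuous. Neither bound loses a factor that grows with $k$. This matters below, because $\lmin(\Lambda_k(c))$ may diverge arbitrarily slowly.
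\end{remark}

\subsection{The effect of privacy on identifiability and on the convergence rate}

\subsubsection{Arbitrary regressors}

\begin{theorem}\label{th:critical}
Under Assumptions \ref{A1}--\ref{A3}, the following statements hold.
\begin{itemize}
\item[(a)] If $C>c^*$, run Algorithm~\ref{alg} with any $c\in(c^*,C)$. For every $\theta\in\Omega$, the projection of $\hat\theta_k$ onto $\Omega$ converges to $\theta$ almost surely and in mean square.
\item[(b)] If $C<c^*$, then for every private threshold scheme and every estimator, $\hat\theta_k$ fails to converge to $\theta$ in probability for almost every $\theta\in\Omega$, and $\inf_k\sup_{\theta\in\Omega}\E\|\tilde\theta_k\|^2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By monotonicity in $c$, $\lmin(\Lambda_k(c))\to\infty$. So Theorem~\ref{th:upper} gives $\tilde\theta_k\to0$ almost surely. The projection does not increase the error and makes it bounded, which gives mean-square convergence.

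(b) Take $c\in(C,c^*)$. The nondecreasing sequence $\lmin(\Lambda_k(c))$ does not diverge, so it is bounded. Both claims now follow from Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}
The classical excitation conditions all give $c^*=0$. Indeed, $\sigma_j^2\le M^2/\lmin(\Lambda_k)$ for $j\ge k$, so
\[
\lmin(\Lambda_{k+n})\ge\lmin(\Lambda_k)\Big(1+\frac{e^{2c}-1}{M^2}\lmin(S_{k+n}-S_k)\Big).
\]
With $k=1$, this shows that $\lmin(S_n)\to\infty$ implies $c^*=0$. Under persistent excitation, it shows that $\lmin(\Lambda_k)$ grows geometrically, so the error of Algorithm~\ref{alg} decays exponentially almost surely.
\end{remark}

\begin{remark}\label{rem:gauss}
The Gaussian sensor of \cite{Source} cannot do as well. If its noise has a fixed variance $\sigma_\omega^2$, data processing bounds the relative entropy between the observations under $\theta$ and $\theta+v$ by $v^TS_kv/(2\sigma_\omega^2)$. The standard two-point argument then gives a worst-case mean-square error of order at least $1/(1+\lmin(S_k))$. Hence the rate $O(1/k)$ is the best possible for that sensor, and no estimator based on it is consistent on $\Omega$ when $\lmin(S_k)$ is bounded.
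\end{remark}

\subsubsection{Transient regressors}
Inputs that are sums of constants, sinusoids and decaying modes lead to regressors which obey a linear recursion. For these, $c^*$ is explicit.

\begin{theorem}\label{th:modal}
Under Assumptions \ref{A1}--\ref{A3}, suppose that $\varphi_{k+1}=A\varphi_k$, that $\varphi_1,\dots,\varphi_d$ are linearly independent, and that the eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_d|>0$. Then
\begin{align}\label{cstar}
c^*=\sum_{i=1}^d\ln\frac{|\lambda_i|}{|\lambda_d|}.
\end{align}
If $C>c^*$, the best almost sure exponent is $(C-c^*)/d$, in the following sense. For $R<(C-c^*)/d$, Algorithm~\ref{alg} with $c$ close enough to $C$ satisfies $e^{Rk}\|\tilde\theta_k\|\to0$ almost surely, for every $\theta\in\Omega$. For $R>(C-c^*)/d$, under any private threshold scheme and estimator, this event has probability zero for almost every $\theta\in\Omega$.
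\end{theorem}

\begin{proof}
For $\beta>0$, let $\kappa(\beta)=\sum_i\max\{0,\ln(|\lambda_i|/\beta)\}$. For $\beta$ different from all $|\lambda_i|$, we compare $\Lambda_k$ with
\[
\Gamma_k=I+\sum_{j<k}\beta^{-2j}\varphi_j\varphi_j^T .
\]
Choose a real invertible $T$ with $T(A/\beta)T^{-1}=\diag(A_+,A_-)$, where the eigenvalues of $A_+$ lie outside the unit circle and those of $A_-$ inside. Either block may be absent. Write $TA^{-1}\varphi_1=(f_+,f_-)$, so that $\beta^{-j}T\varphi_j=(A_+^jf_+,A_-^jf_-)$. With $N_k=\diag(A_+^{-k},I)T$, the geometric decay of $A_+^{-j}$ and $A_-^j$ gives
\begin{align}\label{limit}
N_k\Gamma_kN_k^T\to\diag(Z_+,Z_-),\qquad Z_+=\sum_{i\ge1}(A_+^{-i}f_+)(A_+^{-i}f_+)^T .
\end{align}
Here $Z_-$ dominates the lower right block of $TT^T$, so $Z_-\succ0$. Any $d$ consecutive vectors $A^i\varphi_1$ span $\R^d$, so $Z_+\succ0$ as well. We draw three conclusions from \eqref{limit}.
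\begin{itemize}
\item[(i)] $c_k:=\frac12\ln(\det\Gamma_{k+1}/\det\Gamma_k)\to\ln|\det A_+|=\kappa(\beta)$.
\item[(ii)] If $\beta>|\lambda_d|$, the lower right block of $T\Gamma_kT^T$ is present and bounded. So $\lmin(\Gamma_k)$ is bounded.
\item[(iii)] If $\beta<|\lambda_d|$, then $\lmin(\Gamma_k)$ is of the order of $\|A_+^{-k}\|^{-2}$. So $\frac1{2k}\ln\lmin(\Gamma_k)\to\ln(|\lambda_d|/\beta)$.
\end{itemize}

By the matrix determinant lemma, $e^{2c_k}-1=\beta^{-2k}\varphi_k^T\Gamma_k^{-1}\varphi_k$. Thus $\Gamma_k$ obeys \eqref{ric} with $c_k$ in place of $c$. The map
\[
\Lambda\mapsto\Lambda+(e^{2c}-1)\frac{\varphi\varphi^T}{\varphi^T\Lambda^{-1}\varphi}
\]
is nondecreasing in $\Lambda$ and in $c$, and commutes with multiplication by positive scalars. By (i) and induction from a large $k$, it follows that $\Lambda_k(c)$ is bounded below by a positive multiple of $\Gamma_k$ if $c>\kappa(\beta)$, and above by such a multiple if $c<\kappa(\beta)$.

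Let $\bar c=\kappa(|\lambda_d|)$, the right side of \eqref{cstar}. If $c<\bar c$, take $\beta$ slightly above $|\lambda_d|$. Then $\lmin(\Lambda_k(c))$ is bounded by (ii). If $c>\bar c$, note that $\kappa(\beta)=\bar c+d\ln(|\lambda_d|/\beta)$ for $\beta<|\lambda_d|$. Letting $\kappa(\beta)$ approach $c$ from each side, (iii) gives
\[
\lim_{k\to\infty}\frac1{2k}\ln\lmin(\Lambda_k(c))=\frac{c-\bar c}d .
\]
Hence $c^*=\bar c$. The two statements on the exponent follow from Theorem~\ref{th:upper} and Theorem~\ref{th:lower}(b), with $c$ close to $C$.
\end{proof}

\subsection{Extension to general sensors and multi-agent systems}
Expression \eqref{cstar} is the quantity that data-rate theorems \cite{Nair2004,Matveev2007} attach to the matrix $A/|\lambda_d|$. Their converses hold for all encoders, because an unstable state keeps producing uncertainty. A constant parameter does not, and the next theorem shows that Theorem~\ref{th:critical}(b) is false for general sensors. The use of periodic responses is in the spirit of universal quantization \cite{Boufounos2012}.

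\begin{theorem}\label{th:general}
Under Assumptions \ref{A1}--\ref{A3}, suppose that the whole sequence $\{\varphi_k\}$ is known in advance. There is a private scheme, not necessarily a threshold scheme, with an estimator that converges almost surely to $\theta$ for every $\theta\in\Omega$, if and only if $\{\varphi_k\}_{k\ge n}$ spans $\R^d$ for every $n$.
\end{theorem}

\begin{proof}
Suppose that every tail spans. Choose infinitely many disjoint sets of $d$ times whose regressors form a basis, and assign these sets cyclically to the coordinates of $\theta$. At all other times use a constant response. Let $\eta=\max_{x\in\Omega}\|x\|$. For a set $\mathcal T$ assigned to coordinate $j$, choose numbers $\chi_k$ with $\sum_{k\in\mathcal T}\chi_k\varphi_k^Tx=x_j/\eta$ for all $x$. With independent public phases $\psi_k$, uniform on $[0,2\pi]$, take
\[
g_k(y)=\frac{a+b}2+\frac{b-a}2\cos(\chi_ky-\psi_k).
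\]
This is private by Proposition~\ref{prop:dp}. Writing $\mathrm i$ for the imaginary unit, we have $\E[s_ke^{\mathrm i\psi_k}]=\frac14\nu(b-a)e^{\mathrm i\chi_ky_k}$. By independence,
\[
\E\prod_{k\in\mathcal T}s_ke^{\mathrm i\psi_k}=\Big(\frac{\nu(b-a)}4\Big)^de^{\mathrm i\theta_j/\eta}.
\]
The products for different sets are independent and bounded. The strong law of large numbers recovers $e^{\mathrm i\theta_j/\eta}$, and hence $\theta_j$, since $|\theta_j/\eta|\le1$.

Conversely, let $v\ne0$ be orthogonal to $\varphi_k$ for all $k\ge n$. Take $2^n$ points of $\Omega$ on a line parallel to $v$, with disjoint neighborhoods. Given the seed and the first $n-1$ bits, the later bits have the same law at all these points. The first bits take only $2^{n-1}$ values. So the probabilities that $\hat\theta_k$ lies in the correct neighborhood, summed over the points, are at most $2^{n-1}$. They cannot all tend to $1$.
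\end{proof}

\begin{remark}
The lower bound also applies to the multi-agent system of \cite{Source}, with deterministic regressors and with noises and attacks that are independent across agents. List the regressors round by round, as $\varphi_{1,1},\dots,\varphi_{1,n},\varphi_{2,1},\dots$. Any distributed algorithm whose thresholds and estimates depend on $\theta$ only through the received bits is a private threshold scheme for this sequence. Theorems \ref{th:lower} and \ref{th:critical}(b) then hold for every agent, on any graph. We do not claim a matching distributed algorithm.
\end{remark}

\section{Numerical Example}\label{sec:4}
Consider the second-order FIR system $y_k=\theta_1u_k+\theta_2u_{k-1}$, driven by the input $u_k=1+0.9^k$, which settles to a constant. Then
\[
\varphi_{k+1}=\begin{pmatrix}1.9&-0.9\\1&0\end{pmatrix}\varphi_k ,
\]
the eigenvalues are $1$ and $0.9$, and $\varphi_1,\varphi_2$ are independent. Theorem~\ref{th:modal} gives $c^*=\ln(10/9)\approx0.1054$. Since $\sum_k(u_k-u_{k-1})^2<\infty$, the sequence $\lmin(S_k)$ is bounded. By Remark~\ref{rem:gauss}, the Gaussian sensor fails at every privacy level.

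First take $p=0.2$ and $q=0.3$, as in a simulation of \cite{Source}. Without privacy, the choice $(a,b,\alpha)=(0,1,\frac12)$ shows that $C>0.132$. So $\theta$ can be identified, with an almost sure exponent above $0.013$. Now impose $\epsilon=0.2$, again as in \cite{Source}, and any $\delta\le0.1$. Adding the two privacy constraints in $\mathcal R$ gives $b-a\le(e^\epsilon-1+2\delta)/(e^\epsilon+1)<0.19$. The channel $W_{a,b}$ can be simulated from an erasure channel that delivers its input with probability $|\nu|(b-a)$. Hence $C<0.5\cdot0.19\cdot\ln2<0.066$. By Theorem~\ref{th:critical}, no private threshold scheme admits a consistent estimator.

Next take $p=q<\frac12$ and $\delta=0$. Then $\mathcal R$ is a triangle. Mutual information is convex in the channel, so the maximum in \eqref{cap} is attained at the vertex $a=1-b=1/(1+e^\epsilon)$. This gives
\[
C=\ln2-H_2\Big(\frac{1-(1-2p)\tanh(\epsilon/2)}2\Big).
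\]
The equation $C=c^*$ becomes $(1-2p)\tanh(\epsilon/2)\approx0.4508$. Table~\ref{tab} lists its solution $\epsilon^*$. For $\epsilon>\epsilon^*$, Algorithm~\ref{alg} converges exponentially almost surely. For $\epsilon<\epsilon^*$, every private threshold scheme fails.

\begin{table}[ht]
\centering
\caption{Critical privacy level for $u_k=1+0.9^k$ and $\delta=0$}\label{tab}
\begin{tabular}{c|ccccc}
\hline
$p=q$&$0$&$0.1$&$0.2$&$0.25$&$0.275\le p<0.5$\\
\hline
$\epsilon^*$&$0.97$&$1.28$&$1.95$&$2.96$&$\infty$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:5}
This paper studies noise-free linear systems observed through a private threshold sensor and a link with known flipping probabilities. For every bounded deterministic regressor sequence, one Riccati recursion bounds the estimation error from below at rates above the capacity, and almost surely from above at rates below it. This gives a critical capacity for identifiability. It is zero under persistent excitation, which explains why $p+q\ne1$ is enough there. For transient inputs it can be positive, and then privacy decides whether identification is possible at all.

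The boundary case $C=c^*$ is left open, and we have not established a mean-square rate for Algorithm~\ref{alg}. Algorithms with fixed memory, regressors generated by feedback, and unknown flipping probabilities also deserve further study.

\end{document}
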